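\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[parfill]{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Gap}{\textsc{Gap}}
\DeclareMathOperator{\VC}{VC}
\DeclareMathOperator{\LS}{LS}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\stray}{stray}

\title{Approximating VC Dimension and Littlestone's Dimension\\ Near the Counting Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A class of $m$ concepts has VC Dimension and Littlestone's Dimension at most $L=\log m$.
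We ask how well these dimensions can be approximated when they come within $\Delta$ of this bound.
For explicitly given classes, we obtain polynomial-time ratios $O(\Delta+1)$ and $O(\Delta+\log L)$, respectively.
Under the randomized Exponential Time Hypothesis, both are optimal up to a $\poly(\log L)$ factor for every $\Delta\le L/2$.
It follows that the best additive error attainable in polynomial time is $L-L^{1/2+o(1)}$ for either dimension, and that the best approximation ratio for Max Partial VC Dimension is $m/2^{(\log m)^{1/2+o(1)}}$.
\end{abstract}

\section{Introduction}

The simplest way to bound the difficulty of learning a concept class is to count its concepts.
A class of size $m$ can be PAC learned to constant accuracy from $O(\log m)$ examples, and the Halving algorithm learns it online with at most $\log m$ mistakes.
The VC Dimension~\cite{VC71} and Littlestone's Dimension~\cite{Lit88} refine this \emph{counting bound}:
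\[
0\ \le\ \VC(\cC)\ \le\ \LS(\cC)\ \le\ L, \qquad\text{where } L=\log m .
\]

The refinements are hard to compute, even when the class is given as an $n\times m$ incidence matrix between elements and concepts.
Manurangsi and Rubinstein~\cite{MR17} proved that both are hard to approximate, and noted that they knew of no non-trivial approximation algorithm for either.
Manurangsi~\cite{Man23} then showed that, under Gap-ETH, the trivial logarithmic ratio is the best possible in polynomial time.

These results do not say what happens when counting gives nearly the right answer.
Can we recognize a class whose dimension is almost $L$, or at least tell it apart from a class of tiny dimension?
We call $L-\VC(\cC)$ and $L-\LS(\cC)$ the \emph{deficiencies} of the two dimensions.
Our answer is that the best polynomial-time approximation ratio is the deficiency itself, up to a $\poly(\log\log m)$ factor.
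We begin with the algorithms, both of which are deterministic.

\begin{theorem}[Approximating VC Dimension]\label{thm:vc}
For every integer $K\ge1$, one can find in time $n^{K}\poly(n,m)$ a shattered set of size at least
\[
\frac1{280}\min\Big\{\VC(\cC),\ \frac{KL}{\Delta+1}\Big\},\qquad\text{where }\Delta=L-\VC(\cC).
\]
In particular, VC Dimension has a polynomial-time $O(\Delta+1)$-approximation.
\end{theorem}

\begin{theorem}[Approximating Littlestone's Dimension]\label{thm:ls}
In polynomial time one can find an integer $t\ge0$, a mistake tree of depth $t$, and a polynomial-time online learner with mistake bound at most
\[
\Big(1-\frac1{t+1}\Big)L+\log L+2 .
\]
In particular, Littlestone's Dimension has a polynomial-time $2(\Delta+\log L+2)$-approximation, where $\Delta=L-\LS(\cC)$.
\end{theorem}

A single promise problem gives the lower bound for both dimensions.
In $\Gap(\Delta,t)$ we are given a class of $m=2^L$ concepts, and must distinguish
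\[
\text{(YES)}\quad \VC(\cC)\ge L-\Delta \qquad\text{from}\qquad \text{(NO)}\quad \LS(\cC)\le t .
\]
Here $\Delta=\Delta(L)\le L/2$ and $t=t(L)\le L$ are positive integers.\footnote{Whenever a parameter $f$ is a function of the integer $L$, we assume that it is computable in time $\poly(L)$ and that $f(L+1)=\Theta(f(L))$.}
The complexity of the problem is governed by
\[
\kappa=\Delta t/L .
\]
For $t\le L/600$, Theorem~\ref{thm:vc} with $K=\lceil600\kappa\rceil$ solves it in time $n^{O(\kappa)}\poly(n,m)$, which is polynomial when $\kappa$ is bounded.
Our main theorem rules out polynomial time as soon as $\kappa$ exceeds a fixed power of $\log\log m$.

\begin{theorem}[Hardness Near the Counting Bound]\label{thm:hard}
Assuming Randomized ETH, there is a constant $c$ such that, if $\kappa\ge\log^{3c}L$, then no randomized algorithm solves $\Gap(\Delta,t)$ in time $m^{\sqrt\kappa/\log^cL}$. This holds even for instances with $n\le2m$.
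\end{theorem}

For example, take $\Delta=\lceil L^a\rceil$ and $t=\lceil L^b\rceil$ with rational $0<a,b<1$.
Under Randomized ETH, the problem has a polynomial-time algorithm if and only if $a+b\le1$.
The midpoint of this boundary determines two worst-case approximation thresholds.
The second concerns Max Partial VC Dimension~\cite{BFS16}, the problem of choosing a given number of elements on which the class has as many distinct traces as possible.

\begin{corollary}[Worst-Case Thresholds]\label{cor:sqrt}
In polynomial time, one can approximate
\begin{enumerate}
\item either dimension from below, with additive error $L-\Omega(\sqrt L)$;
\item Max Partial VC Dimension, with ratio $m/2^{\Omega(\sqrt L)}$.
\end{enumerate}
Assuming Randomized ETH, there is a constant $c'$ such that $\Omega(\sqrt L)$ cannot be replaced by $\sqrt L\log^{c'}L$ in either statement.
\end{corollary}

\subsection{Discussion}

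Manurangsi and Rubinstein interpret their theorem as a limit on the mistake bounds to which an efficient learner can commit.
A learner can always commit to $L$.
Our results say how much lower it can go.
On classes of Littlestone's Dimension at most $t$, Theorem~\ref{thm:ls} certifies a saving of $L/(t+1)-\log L-2$ mistakes, and a saving much larger than $L/t$ cannot be certified.
We record this together with the tightness of the approximation ratios.

\begin{corollary}[Tightness]\label{cor:tight}
Assuming Randomized ETH, the following hold for some constant $c'$.
\begin{enumerate}
\item Let $\log^{c'}L\le\Delta(L)\le L/2$, and fix either dimension.
No polynomial-time algorithm outputs a lower bound on the dimension of every class and attains ratio $\Delta/\log^{c'}L$ on classes of deficiency at most $\Delta$.
\item Let $\log^{c'}L\le t(L)\le L$.
No polynomial-time algorithm outputs an upper bound on $\LS(\cC)$ for every class and outputs at most $L-(L/t)\log^{c'}L$ whenever $\LS(\cC)\le t$.
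\end{enumerate}
\end{corollary}

The second statement limits what a learner can promise in advance.
It does not say that efficient learners must actually make many mistakes.

Additive error has a natural meaning here.
As pointed out in~\cite{MR17}, shattering $d$ elements takes $2^d$ concepts, so the dimension is the logarithm of the size of a subclass.
Corollary~\ref{cor:sqrt} says that this size can be approximated within $m/2^{(\log m)^{1/2+o(1)}}$ and no better.
For comparison, Maximum Clique on $m$ vertices is hard to approximate within $m^{1-\varepsilon}$~\cite{Has99}, and under a stronger assumption within $m/2^{(\log m)^{3/4+\varepsilon}}$~\cite{KP06}, while Feige's algorithm~\cite{Fei04} saves only a polylogarithmic factor over the trivial ratio.

\subsection{Techniques}

\paragraph{Hardness.}
We reduce from a gap version of 3SAT.
As in~\cite{MR17}, elements encode partial assignments, and concepts run randomly chosen tests on them.
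Each of our concepts consists of a \emph{seed} of $L-\Delta$ bits, which selects a test, and an \emph{answer} of $\Delta$ bits.
The difficulty is that the tests need soundness error about $2^{-L}$, although the answers are far shorter than $L$.
This is analogous to asking for a PCP of very small amortized free-bit complexity~\cite{BGS98,Has99}.

We sample a few blocks of clauses, and let the answer list a short hash of the assignment to each block.
An element carries compatible assignments to logarithmically many blocks.
A satisfying assignment needs just one assignment per block to produce $L-\Delta$ different types of elements.
For a formula that is far from satisfiable, we show that many types of elements require many different assignments to the \emph{same} blocks.
A concept can contain all these elements only if its hash function has many collisions.
The collisions are independent, which gives the small error.

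This step needs an agreement theorem that allows many assignments per block.
We derive it from a percolation lemma for vertex-colored graphs (Lemma~\ref{lem:perc}).
If every vertex sees many colors, and we keep a random set of colors, then for some fixed vertex nearly all surviving neighbors typically lie in one component.

\paragraph{Algorithms.}
Both algorithms try to approximate the concepts by a few \emph{centers}, so that at each element only a small fraction of the concepts differ from their center.
If the attempt succeeds, the dimension is noticeably smaller than $L$.
If it fails, it produces a large shattered set or a deep mistake tree.
For VC Dimension we find the centers by greedily maximizing entropy.
For Littlestone's Dimension we find them by recursive splitting, and then use them in a weighted form of Halving.

\subsection{Related Work}

The hardness of computing the two dimensions exactly is due to Papadimitriou and Yannakakis~\cite{PY96} and to Frances and Litman~\cite{FL98}.
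The works closest to ours are~\cite{MR17} and~\cite{Man23}.
The former rules out ratios below $2$ for VC Dimension and some ratio $1+\varepsilon$ for Littlestone's Dimension, with nearly optimal running time bounds.
The latter obtains the optimal worst-case ratio by a reduction from Biclique, but the dimension it guarantees in the YES case is at most $L/2$.
Neither excludes distinguishing dimension $0.99L$ from dimension $0.01L$.
For that gap, Theorem~\ref{thm:hard} gives a time bound of $m^{L^{1/2-o(1)}}$.
For arbitrary constant ratios, \cite{Man23} has $1/3$ in place of $1/2$ under ETH or Gap-ETH, and an optimal time bound under the Strongish Planted Clique Hypothesis.
More recent work treats structural parameterizations of VC Dimension~\cite{FGMT25} and the hardness of threshold dimension~\cite{Man26}.
We know of no earlier study of approximation in terms of the deficiency.

Bazgan, Foucaud and Sikora~\cite{BFS16} introduced Max Partial VC Dimension.
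They gave the ratio $\min\{2^B,m\}/(B+1)$ for a budget of $B$ elements, and ruled out a PTAS unless $\mathrm{P}=\mathrm{NP}$.

Our blocks and their compatibility graph are those of Dinur and Manurangsi~\cite{DM18}, who prove an agreement theorem for one assignment per block by counting paths.
Connectivity under random sampling of colors has also been studied in extremal graph theory, using expanders~\cite{Tom24}.
Letting a concept guess a short transcript that elements check locally is in the spirit of distributed PCPs~\cite{ARW17}.

Our algorithms build on known structural ideas.
Chazelle and Welzl~\cite{CW89} show that a class of fixed VC Dimension $t$ can be ordered so that each element changes membership $\widetilde O(m^{1-1/t})$ times.
Since a shattered set of size $d$ forces $(2^d-1)/d$ changes at some element, this already points to the tradeoff $\Delta t\approx L$.
The partition into good sets in Section~\ref{sec:ls} comes from the stable regularity lemma of Malliaris and Shelah~\cite{MS14}; see also~\cite{MM22}.

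\section{Preliminaries}

A concept class $\cC$ is a set of subsets of a finite universe $\cU$.
Throughout, $n=|\cU|$, $m=|\cC|\ge2$ and $L=\log m$, with logarithms and entropies in base $2$.
The \emph{trace} of a concept $C$ on $S\subseteq\cU$ is $C\cap S$, and the \emph{label} that $C$ gives to $x$ is $C(x)=\mathbf 1[x\in C]$.

\begin{definition}[VC Dimension~\cite{VC71}]
A set $S$ is \emph{shattered} by $\cC$ if each of its subsets is the trace on $S$ of some concept.
$\VC(\cC)$ is the maximum size of a shattered set.
\end{definition}

\begin{definition}[Littlestone's Dimension~\cite{Lit88}]
Consider a complete binary tree with an element of $\cU$ at each internal node, and with labels $0$ and $1$ on the two edges leaving that node.
It is a \emph{mistake tree} for $\cC$ if the labeled elements on every root-to-leaf path agree with some concept.
$\LS(\cC)$ is the maximum depth of a mistake tree.
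\end{definition}

An online learner receives elements one at a time.
It predicts the label of each under an unknown target in $\cC$, and is then told the true label.
Its \emph{mistake bound} is its largest number of wrong predictions over all targets and sequences.

\begin{fact}[\cite{Lit88}]\label{fact:lit}
$\LS(\cC)$ is the smallest mistake bound of a deterministic learner.
The Halving algorithm has mistake bound at most $L$, and $\VC(\cC)\le\LS(\cC)\le L$.
\end{fact}

\subsection{3SAT and PCP}

Randomized ETH~\cite{IPZ01} asserts that, for some $\delta>0$, no bounded-error randomized algorithm solves 3SAT on $\nu$ variables in time $O(2^{\delta\nu})$.
In a \emph{3SAT-5} formula $\Phi$, each clause has three distinct variables and each variable occurs in exactly five clauses.
We write $\val(\Phi)$ for the largest fraction of clauses satisfied by one assignment.
The following standard statement combines the sparsification lemma~\cite{IPZ01}, the quasi-linear PCP~\cite{BS08,Din07}, and the linear-size reduction to 3SAT-5~\cite{Fei98}.

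\begin{theorem}\label{thm:pcp}
Assuming Randomized ETH, there are a rational $\eta\in(0,1)$ and a positive integer $c_0$ such that no randomized algorithm running in time $2^{O(N/\log^{c_0}N)}$ distinguishes satisfiable 3SAT-5 formulas with $N$ clauses from those of value at most $1-\eta$.
\end{theorem}

We fix this $\eta$ for the rest of the paper.

\subsection{Useful Lemmata}

\begin{lemma}[McDiarmid's Inequality]\label{lem:mcd}
Let $Y$ be a function of $N$ independent random variables, such that changing any one of them changes $Y$ by at most $g$.
Then $\Pr[Y\ge\E Y+u]\le\exp(-2u^2/(g^2N))$ for all $u>0$.
\end{lemma}

We also use Pajor's form of the Sauer--Shelah lemma. We include its proof to show that it is algorithmic.

\begin{lemma}[\cite{Paj85}]\label{lem:pajor}
Given a family $F$ of subsets of $S$, one can list in polynomial time $|F|$ distinct subsets of $S$ that are shattered by $F$.
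\end{lemma}

\begin{proof}
If $F$ is empty, return nothing. Otherwise, if $S$ is empty, return $\{\emptyset\}$.
In the remaining case pick $x\in S$, split $F$ according to the label of $x$, and delete $x$ from all sets.
Recursion on the two parts gives lists $A_0$ and $A_1$.
Return $A_0\cup A_1\cup\{T\cup\{x\}:T\in A_0\cap A_1\}$.
These sets are shattered, and there are $|A_0|+|A_1|=|F|$ of them.
Each level of the recursion has at most $|F|$ calls on nonempty families.
\end{proof}

\section{Inapproximability Near the Counting Bound}

This section gives the reduction behind Theorem~\ref{thm:hard}.
``With high probability'' means with probability $1-o(1)$ as $L\to\infty$.

\begin{theorem}\label{thm:red}
Let $L,\Delta,t$ be positive integers with $L$ sufficiently large, $\Delta\le L/2$, $t\le L$ and $\kappa=\Delta t/L\ge\log^{10}L$.
There are a number $N_0=\Theta(L\sqrt\kappa/\log^3L)$ and a randomized reduction from 3SAT-5 formulas $\Phi$ with at most $N_0$ clauses to concept classes, running in time $2^{O(L)}$, for which the following hold with high probability.
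\begin{itemize}
\item (Size) $|\cC|=2^L$ and $|\cU|\le2^{L+1}$.
\item (Completeness) If $\Phi$ is satisfiable, then $\VC(\cC)\ge L-\Delta$.
\item (Soundness) If $\val(\Phi)\le1-\eta$, then $\LS(\cC)\le t$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:hard} from Theorem~\ref{thm:red}]
Let $c=c_0+3$, so that $3c\ge10$.
Given a formula with $N$ clauses, take the smallest sufficiently large $L$ with $N_0\ge N$.
Since $\Delta$ and $t$ change by a bounded factor from $L-1$ to $L$, we have $N_0=O(N)$.
Also $\log N=O(\log L)$.
Apply the reduction, and then the supposed algorithm for $\Gap(\Delta,t)$.
As $\sqrt\kappa\ge\log^cL$, the total time is
\[
2^{O(L\sqrt\kappa/\log^cL)}=2^{O(N_0/\log^{c_0}L)}=2^{O(N/\log^{c_0}N)},
\]
which contradicts Theorem~\ref{thm:pcp}.
\end{proof}

\subsection{Why Sampling Clauses Is Not Enough}

Let $d=L-\Delta$.
Following the candidate reduction in~\cite[Section~3.1]{MR17}, we could encode an assignment by $d$ elements and attach a test to each seed $I\subseteq[d]$.
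The trace $I$ is then realized whenever the assignment passes that test.
There must be a concept for each accepted answer, so we can afford only $2^\Delta$ answers per test.

The obvious test reads the variables of $O(\Delta)$ random clauses.
An assignment that satisfies half of the clauses passes it with probability $2^{-O(\Delta)}$, so we expect $2^{d-O(\Delta)}$ traces even for a formula of low value.
When $\Delta=o(L)$, Lemma~\ref{lem:pajor} turns these traces into a shattered set of size $(1/2-o(1))d$.

We therefore check the clauses when creating the elements, and use the concepts only to check consistency, by hashing.
One inconsistency escapes an $s$-bit hash with probability $2^{-s}$, which is still much too large.
The construction must force about $L/s$ inconsistencies at once.

\subsection{The Reduction}

We use the parameters
\begin{gather*}
d=L-\Delta,\qquad \lambda=\lceil\log L\rceil,\qquad D=\lfloor\sqrt\kappa/16\rfloor,\qquad k=4D,\qquad s=\lfloor\Delta/k\rfloor,\\
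\ell=k+\lceil2L/s\rceil,\qquad p=\frac{(20\lambda/\eta)^2}{D},\qquad N_0=\Big\lfloor\frac{L}{24p\lambda}\Big\rfloor .
\end{gather*}
Since $\sqrt\kappa\ge\log^5L$, for large $L$ we have $p\le1$ and $N_0=\Theta(L\sqrt\kappa/\log^3L)=\Omega(L\log^2L)$.
Since $k\le\kappa\le\Delta$, we have $s\ge\Delta/(2k)$, and hence $\ell\le k+1+4kL/\Delta\le5kL/\Delta$.
Together with $16k^2\le\kappa$, this gives
\begin{equation}\label{eq:kl}
k\ell\le\frac{5k^2L}{\Delta}\le\frac{5t}{16}\le L .
\end{equation}
Replacing $\Phi$ by disjoint copies of itself preserves its value, so we assume that it has $N\in[N_0/2,N_0]$ clauses.
The reduction appears in Figure~\ref{fig:red}.

\begin{figure}[ht!]
\begin{framed}
Input: a 3SAT-5 formula $\Phi$ with $N$ clauses.\\
Output: a universe $\cU$ and a concept class $\cC$. All random choices are independent.
\begin{itemize}
\item \emph{Blocks.} For each $i\in[k]$, form $E_i$ by including every clause with probability $p$.
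Abort if some $|E_i|$ exceeds $L/(12\lambda)$.
Let $V_i$ be the set of variables occurring in $E_i$.
A \emph{view of block $i$} is a pair $(i,\tau)$, where $\tau\in\{0,1\}^{V_i}$ satisfies all clauses of $E_i$.
\item \emph{Types.} For each \emph{type} $z\in[d]$, let $J_z$ be the set formed by $\lambda$ uniform samples from $[k]$.
\item \emph{Assignment elements.} Create an element $x_{z,\sigma}$ for each $z\in[d]$ and each assignment $\sigma$ to $\bigcup_{i\in J_z}V_i$ that satisfies $\bigcup_{i\in J_z}E_i$.
The \emph{views of $x_{z,\sigma}$} are $(i,\sigma|_{V_i})$ for $i\in J_z$.
\item \emph{Hash functions.} For each \emph{seed} $I\subseteq[d]$, choose a uniformly random function $h_I$ from views to $\{0,1\}^s$.
\item \emph{Concepts.} Create a concept $C_{I,a}$ for each seed $I$ and each \emph{answer} $a\in\{0,1\}^\Delta$.
Read the first $ks$ bits of $a$ as $a_1,\dots,a_k\in\{0,1\}^s$, and set
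\[
x_{z,\sigma}\in C_{I,a}\iff z\in I\ \text{ and }\ h_I(i,\sigma|_{V_i})=a_i\text{ for all }i\in J_z .
\]
\item \emph{Private elements.} To make the concepts distinct, give each of them one further element that belongs to no other concept.
\end{itemize}
\end{framed}
\caption{Reduction from 3SAT-5 to $\Gap(\Delta,t)$}\label{fig:red}
\end{figure}

{\bf Output Size.}
Each block has expected size at most $L/(24\lambda)$.
By the Chernoff bound, the reduction aborts with probability at most $k\exp(-L/(72\lambda))=o(1)$.
If it does not abort, any $\lambda$ blocks involve at most $L/4$ variables.
There are then at most $k2^{L/4}\le2^L$ views and at most $d2^{L/4}\le2^L$ assignment elements.
There are exactly $2^{d+\Delta}=2^L$ concepts and as many private elements.
The running time is $2^{O(L)}$.

{\bf Completeness.}
Let $\sigma^*$ satisfy $\Phi$, and let $x_z$ be the element of type $z$ obtained by restricting $\sigma^*$.
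Given $I\subseteq[d]$, choose an answer with $a_i=h_I(i,\sigma^*|_{V_i})$ for all $i$.
Then $x_z\in C_{I,a}$ exactly when $z\in I$.
Thus $\{x_1,\dots,x_d\}$ is shattered.

\subsection{Soundness}

It remains to prove the following lemma.

\begin{lemma}\label{lem:sound}
If $\val(\Phi)\le1-\eta$, then $\LS(\cC)\le t$ with high probability.
\end{lemma}

Two views are \emph{compatible} if they agree on their common variables.
A set $\Lambda$ of views \emph{covers} the type $z$ if it contains all views of some element $x_{z,\sigma}$.
The proof has four steps.
\begin{enumerate}
\item We prove the percolation lemma.
\item We deduce that a small set of views covers few types.
\item We show that a large set of views hashes consistently under few seeds.
\item We describe a learner that collects views from its mistakes. By the second step it collects many views quickly, and by the third it then has a short list of possible seeds.
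\end{enumerate}

\subsubsection{Part I: Surviving Neighbors Stay Connected}

A \emph{pattern} $G$ consists of a vertex set $[\ell']$ with $1\le\ell'\le\ell$, a coloring $\chi:[\ell']\to[k]$, and, for every vertex $v$, a set $\Gamma(v)$ of $D$ other vertices with pairwise distinct colors.
We regard $G$ as an undirected graph by joining each $v$ to all of $\Gamma(v)$.
For $R\subseteq[k]$, let $G[R]$ be the subgraph induced by the vertices whose colors lie in $R$.

Given $v$ and $R$, choose a component of $G[R]$ that contains the most vertices of $\Gamma(v)$.
Let $\stray_v(R)$ be the number of vertices of $\Gamma(v)$ in the other components of $G[R]$.
If $G[R]$ is empty, this number is $0$.

\begin{lemma}[Percolation Lemma]\label{lem:perc}
Let $R$ contain each color independently with probability $q$.
Every pattern has a vertex $v$ with
\[
\E[\stray_v(R)]\le\tfrac12\sqrt{qD}\,\log\ell .
\]
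\end{lemma}

\begin{proof}
For each vertex $u$, let $Q_u$ be the component of $u$ in $G[R\cup\{\chi(u)\}]$, and put $f_u=\log|Q_u|\in[0,\log\ell]$.
Choose $v$ to minimize $\E f_v$.
Let $X_u=\mathbf 1[\chi(u)\in R]$, and define
\[
X=\sum_{u\in\Gamma(v)}X_u,\qquad Y=\sum_{u\in\Gamma(v)}X_u\,(f_v-f_u).
\]

We first check that $\stray_v(R)\le Y$.
If $u\in\Gamma(v)$ and $X_u=1$, then $Q_u$ is a component of $G[R]$, and $Q_u\subseteq Q_v$ because $u$ is adjacent to $v$.
Hence $f_v-f_u\ge0$, and $f_v-f_u\ge1$ unless $|Q_u|>|Q_v|/2$.
At most one component of $G[R]$ inside $Q_v$ is that large.
Every surviving $u\in\Gamma(v)$ outside this one component contributes at least $1$ to $Y$, as required.

Next we bound $\E Y$.
The variable $f_u$ does not depend on whether $\chi(u)\in R$, so $\E[X_uf_u]=q\,\E f_u\ge q\,\E f_v$.
The colors in $\Gamma(v)$ are distinct, so $X$ is binomial with mean $qD$.
By Cauchy--Schwarz,
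\[
\E Y\le\E[Xf_v]-qD\,\E f_v=\operatorname{Cov}(X,f_v)\le\sqrt{\operatorname{Var}X\cdot\operatorname{Var}f_v}\le\sqrt{qD}\cdot\frac{\log\ell}2 .\qedhere
\]
\end{proof}

\subsubsection{Part II: Few Views Cover Few Types}

We now prove the agreement statement. The set $\Lambda$ below may contain many views of the same block.

\begin{lemma}\label{lem:agree}
If $\val(\Phi)\le1-\eta$, then the following holds with high probability.
Every nonempty set $\Lambda$ of at most $\ell$ views contains a view $v$ such that the views in $\Lambda$ compatible with $v$, including $v$ itself, come from at most $D$ blocks.
\end{lemma}

\begin{proof}
For a clause $e$ and a variable $w$, let $R_e=\{i:e\in E_i\}$ and $R_w=\{i:w\in V_i\}$.
The sets $R_e$ are independent.
Each $R_w$ is the union of five of them, so it contains each color independently with probability $q=1-(1-p)^5\le5p$.

Fix a pattern, and call the vertex $v$ given by Lemma~\ref{lem:perc} for this $q$ its \emph{root}.
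The root does not depend on the random blocks.
Let $y_e$ be the number of $u\in\Gamma(v)$ with $\chi(u)\in R_e$; it is binomial with mean $pD$.
Call the clause $e$ \emph{safe} for the pattern if
\[
y_e>\sum_{w\in e}\stray_v(R_w).
\]
If $e$ is unsafe, then either $y_e\le pD/2$ or the sum exceeds $pD/2$.
By the inequalities of Chebyshev and Markov,
\[
\Pr[e\text{ is unsafe}]\le\frac4{pD}+\frac{3\cdot\frac12\sqrt{5pD}\log\ell}{pD/2}=\frac4{pD}+\frac{3\sqrt5\log\ell}{\sqrt{pD}}\le\frac\eta2,
\]
where we used $\sqrt{pD}=20\lambda/\eta$ and $\log\ell\le\lambda$.
Changing one set $R_e$ can only affect the safety of the at most $13$ clauses that share a variable with $e$.
By Lemma~\ref{lem:mcd}, the probability that at least $\eta N$ clauses are unsafe is at most $\exp(-\eta^2N/338)$.

By $k\le\ell$ and~\eqref{eq:kl}, the number of patterns is at most $\ell\,(k\ell^D)^\ell\le\ell^{k\ell}\le L^L$.
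Since $N=\Omega(L\log^2L)$, with high probability every pattern has fewer than $\eta N$ unsafe clauses.
Assume that this event occurs.

Suppose that some $\Lambda$ violates the lemma.
Then each view in $\Lambda$ is compatible with $D$ other views in $\Lambda$ that come from distinct blocks.
Number the views, and color each by its block.
This gives a pattern $G$ in which adjacent views are compatible.
Let $v$ be its root.

We define an assignment $\phi$.
Every view in $G[R_w]$ assigns a value to the variable $w$, and this value is constant on each component.
Let $\phi(w)$ be the value on the component chosen in the definition of $\stray_v(R_w)$, or $0$ if $G[R_w]$ is empty.

Consider a safe clause $e$, and the $y_e$ views in $\Gamma(v)$ whose blocks contain $e$.
For each $w\in e$, all of them lie in $G[R_w]$, and at most $\stray_v(R_w)$ lie outside the chosen component.
By safety, one of them lies in the chosen component for all three variables of $e$.
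This view satisfies $e$ and agrees with $\phi$ on its variables.
So $\phi$ satisfies every safe clause, which contradicts $\val(\Phi)\le1-\eta$.
\end{proof}

\begin{lemma}\label{lem:cover}
If $\val(\Phi)\le1-\eta$, then with high probability every set $\Lambda$ of at most $\ell$ views covers at most $k|\Lambda|$ types.
\end{lemma}

\begin{proof}
For a fixed $T\subseteq[k]$ with $|T|\le D$, we have $\Pr[J_z\subseteq T]\le4^{-\lambda}\le L^{-2}$.
The probability that this happens for at least $k$ types is at most $d^kL^{-2k}\le L^{-k}$.
So, with probability at least $1-(2/L)^k$, every such $T$ contains $J_z$ for fewer than $k$ types $z$.
Assume this event and the conclusion of Lemma~\ref{lem:agree}.

We use induction on $|\Lambda|$. The empty set covers no type.
For nonempty $\Lambda$, take the view $v$ from Lemma~\ref{lem:agree}, and let $T$ be the corresponding set of at most $D$ blocks.
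Suppose that $z$ is covered by $\Lambda$ but not by $\Lambda\setminus\{v\}$.
Then some element $x_{z,\sigma}$ has all its views in $\Lambda$, and $v$ is one of them.
The views of one element are pairwise compatible, so $J_z\subseteq T$.
Hence deleting $v$ loses fewer than $k$ types.
\end{proof}

\subsubsection{Part III: Many Views Leave Few Seeds}

Call a seed $I$ \emph{consistent} with $\Lambda$ if $h_I$ takes the same value on any two views in $\Lambda$ that belong to the same block.

\begin{lemma}\label{lem:seeds}
With high probability, every set of $\ell$ views has at most $\ell$ consistent seeds.
\end{lemma}

\begin{proof}
Fix blocks for which the reduction does not abort, and fix a set of $\ell$ views.
These views come from at most $k$ blocks, so a given seed is consistent with probability at most $2^{-s(\ell-k)}\le2^{-2L}$.
These events are independent for different seeds.
The probability that at least $\ell+1$ seeds are consistent is therefore at most $(2^L\cdot2^{-2L})^{\ell+1}$.
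There are at most $2^{L\ell}$ sets of $\ell$ views, so the total failure probability is at most $2^{-L}$.
\end{proof}

\subsubsection{Part IV: Assembling a Learner}

\begin{proof}[Proof of Lemma~\ref{lem:sound}]
Assume the conclusions of Lemmas~\ref{lem:cover} and~\ref{lem:seeds}.
By Fact~\ref{fact:lit}, it suffices to give a learner with mistake bound at most $t$.
Let $C_{I^*,a^*}$ be the target.
On a private element, the learner predicts $0$ unless it has already seen that element labeled $1$.
This costs at most one mistake.
On assignment elements it works in two phases.

\emph{Phase 1.}
The learner keeps a set $Z$ of types and a set $\Lambda$ of views, both initially empty.
It predicts $1$ on $x_{z,\sigma}$ exactly when $z\in Z$ and all views of the element lie in $\Lambda$.
After a mistake, it adds $z$ to $Z$ and the views of the element to $\Lambda$.
The phase ends as soon as $|\Lambda|\ge\ell$.

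We claim that $Z\subseteq I^*$, and that $h_{I^*}(i,\tau)=a^*_i$ for all $(i,\tau)\in\Lambda$.
While this holds, every prediction of $1$ is correct.
So each mistake is on an element of the target, and the update preserves the claim.

Each mistake increases $|Z|+|\Lambda|$.
Every type in $Z$ is covered by $\Lambda$, so Lemma~\ref{lem:cover} gives $|Z|+|\Lambda|\le(k+1)(\ell-1)$ as long as $|\Lambda|<\ell$.
Hence this phase has at most $(k+1)\ell$ mistakes.

\emph{Phase 2.}
Choose $\ell$ views from $\Lambda$, and list the seeds consistent with them.
The list contains $I^*$ by the claim, and has length at most $\ell$ by Lemma~\ref{lem:seeds}.
The learner tries these seeds in turn, moving on once it has made $k+1$ mistakes with the current one.

When trying $I$, it keeps a table with entries $a_1,\dots,a_k$, initially blank.
It predicts $1$ on $x_{z,\sigma}$ exactly when $z\in I$ and the table records $a_i=h_I(i,\sigma|_{V_i})$ for all $i\in J_z$.
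After a mistake, it writes these hash values into the table.
If $I=I^*$, the same induction as in Phase~1 shows that the table always agrees with $a^*$ and that all mistakes are on elements of the target.
Each mistake then fills a blank entry, so there are at most $k$ of them, and $I^*$ is never abandoned.
Hence this phase also has at most $(k+1)\ell$ mistakes.

By $k\ge4$ and~\eqref{eq:kl}, the total is at most
\[
2(k+1)\ell+1\le\tfrac52k\ell+1\le\tfrac{25}{32}t+1\le t,
\]
where the last step holds because $t\ge\kappa$ is large.
\end{proof}

This completes the proof of Theorem~\ref{thm:red}.

\section{Approximating VC Dimension}\label{sec:vc}

In this section we prove Theorem~\ref{thm:vc}.
We may assume that $m$ exceeds any given constant.
Otherwise only boundedly many elements remain after merging those that belong to the same concepts, and exhaustive search applies.

The \emph{majority} of a nonempty set of concepts is the subset of $\cU$ that gives each element its more frequent label, with ties broken toward $0$.

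\subsection{A Shattered Set or Few Centers}

\begin{lemma}\label{lem:centers}
Let $F\subseteq\cC$, and let $\beta=2^{-j}$ for an integer $1\le j\le L$.
In polynomial time one can find one of the following:
\begin{enumerate}
\item[(a)] a shattered set of size at least $L/(40(j+2))$;
\item[(b)] a center $\widehat C\subseteq\cU$ for each $C\in F$, with at most $(L+1)m^{0.1}$ distinct centers, such that for every $x\in\cU$ the set $F_x=\{C\in F:C(x)\ne\widehat C(x)\}$ has size at most $\beta|F|$.
\end{enumerate}
\end{lemma}

\begin{proof}
We proceed in rounds until all concepts of $F$ have centers.
Let $W$ be the set of those that have none yet, and let $C$ be uniformly distributed on $W$.
Start with $S=\emptyset$.
While the entropy $H(C\cap S)$ is below $L/20$ and some element $x$ has $H(C(x)\mid C\cap S)>\beta$, add $x$ to $S$.\footnote{After clearing denominators and exponentiating, these tests compare integers with $\poly(m)$ bits, so they can be carried out exactly.}

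Suppose first that the loop ends with $H(C\cap S)\ge L/20$.
Each step gained more than $\beta$, so $|S|\le1+L/(20\beta)$.
There are at least $2^{L/20}$ traces on $S$, and Lemma~\ref{lem:pajor} lists as many shattered subsets of $S$.
If the largest has size $r$, then
\[
2^{L/20}\le\sum_{i\le r}\binom{|S|}i\le\Big(\frac4\beta\Big)^r\Big(1+\frac\beta4\Big)^{|S|}\le2^{(j+2)r}e^{1/4+L/80}\le2^{(j+2)r+L/40}
\]
for large $L$. This gives outcome~(a).

Otherwise $H(C\cap S)<L/20$, and $H(C(x)\mid C\cap S)\le\beta$ for all $x$.
Partition $W$ into cells according to the trace on $S$, and call a cell \emph{large} if its size is at least $|W|/m^{0.1}$.
There are at most $m^{0.1}$ large cells.
Since $H(C\cap S)$ is the expectation of $\log(|W|/|\text{cell of }C|)$, Markov's inequality shows that they contain at least half of $W$.
Give each concept in a large cell the majority of that cell as its center, and end the round.

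A bit whose less likely value has probability $\varepsilon$ has entropy at least $2\varepsilon$.
Averaging over the cells, we see that at any element $x$, at most $\beta|W|/2$ of the concepts handled in this round differ from their centers.
Each round at least halves $|W|$.
So there are at most $L+1$ rounds, and the disagreements at $x$ sum to at most $\beta|F|$.
If no round gives~(a), we obtain~(b).
\end{proof}

\subsection{The Algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:vc}]
The algorithm examines all sets of at most $K$ elements.
In addition, for each integer $1\le j\le L$, it applies Lemma~\ref{lem:centers} to $\cC$.
Whenever outcome~(b) occurs, it applies the lemma with the same $j$ to every set $F_x$, continuing for $K$ levels in total.
It returns the largest shattered set it has seen.
The running time is $n^K\poly(n,m)$.

If $\Delta>L/100$, then $KL/(\Delta+1)\le100K$, and the exhaustive search suffices.
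So assume that $\Delta\le L/100$.
Put $K'=\min\{K,\lfloor\Delta\rfloor+1\}$ and $j=\lfloor\Delta/K'\rfloor+4$.
We claim that, for this $j$, some call in the first $K'$ levels has outcome~(a).

Suppose not.
Let $S^*$ be a shattered set of size $d=L-\Delta$, and let $P\subseteq\cC$ contain one concept for each of the $2^d$ traces on $S^*$.
We construct a path $\cC=F^0\supseteq F^1\supseteq\dots\supseteq F^{K'}$ through the recursion such that
\begin{equation}\label{eq:inc}
|F^i|\le2^{L-ji}\qquad\text{and}\qquad|P\cap F^i|\ge2^{L-\Delta-3i}.
\end{equation}
This holds for $i=0$.
Suppose that it holds for some $i<K'$.
Then $i\le\Delta$, so $|P\cap F^i|\ge2^{L-4\Delta}\ge m^{0.96}$.
Consider the centers returned for $F^i$.
A Hamming ball of radius $d/4$ in $\{0,1\}^d$ has at most $2^{0.812d}\le m^{0.812}$ points, and the concepts of $P$ have distinct traces on $S^*$.
So at most $(L+1)m^{0.912}$ concepts of $P\cap F^i$ are within distance $d/4$ of their centers on $S^*$.
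For large $m$ this is at most half of $P\cap F^i$.
Averaging over $S^*$, we find an element $x$ at which at least $|P\cap F^i|/8$ concepts of $P\cap F^i$ differ from their centers.
The set $F^{i+1}=(F^i)_x$ satisfies~\eqref{eq:inc}.

At $i=K'$, the two bounds in~\eqref{eq:inc} contradict $jK'>\Delta+3K'$. This proves the claim.

The algorithm therefore finds a shattered set of size at least $L/(40(\Delta/K'+6))$.
If $K'=K$, then $K\le\Delta+1$, and this size is at least $KL/(280(\Delta+1))$.
Otherwise $K'>\Delta$, and it is at least $L/280\ge\VC(\cC)/280$.
\end{proof}

\section{Approximating Littlestone's Dimension}\label{sec:ls}

A class of large Littlestone's Dimension need not shatter any large set, so Theorem~\ref{thm:ls} needs a different decomposition.
Following~\cite{MS14}, call a nonempty $W\subseteq\cC$ \emph{$\beta$-good} if, at every element, at most $\beta|W|$ concepts of $W$ differ from the majority of $W$.

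\subsection{A Mistake Tree or a Good Partition}

\begin{lemma}\label{lem:good}
Given an integer $0\le t\le L$, let $\beta=m^{-1/(t+1)}$.
In polynomial time one can find either a mistake tree of depth $t+1$, or a partition of $\cC$ into at most $\beta m\ln m+1$ sets that are $\beta$-good.
\end{lemma}

\begin{proof}
Given a nonempty $W$ and an integer $r\ge0$, the following recursion returns either a mistake tree of depth $r$ for $W$, or a $\beta$-good subset of size at least $\beta^{r-1}|W|$.
If $r=0$, return a single leaf.
Otherwise, if $W$ is $\beta$-good, return $W$.
In the remaining case some element $x$ splits $W$ into two parts, each of size more than $\beta|W|$.
Recurse on both with parameter $r-1$.
If either call returns a good set, return that set. If both return trees, join them under a root labeled $x$.
The sets at each level are disjoint and nonempty, so this takes polynomial time.
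(Comparisons with $\beta$ are made by raising both sides to the power $t+1$.)

Starting from $\cC$, repeatedly run the recursion with $r=t+1$ on the remaining concepts and remove the good set it returns.
Stop if it returns a tree.
After $i$ removals at most $m\exp(-i\beta^t)$ concepts remain.
So there are at most $\beta^{-t}\ln m+1$ removals, and $\beta^{-t}=\beta m$.
\end{proof}

\subsection{From a Good Partition to a Learner}

The learner treats each good set as a single expert until it makes a mistake on an element where that expert is also wrong.
The expert's weight includes a reserve that pays for the concepts released at that point.

\begin{lemma}\label{lem:learner}
Given a partition of $\cC$ into $M$ sets that are $\beta$-good, there is a polynomial-time learner with mistake bound at most $\log(M+\beta(L+1)m)$.
\end{lemma}

\begin{proof}
If the stated bound is at least $L$, use Halving. So assume that it is less than $L$.

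A state consists of some \emph{intact} parts of the partition, some \emph{released} concepts, and a counter $\rho$.
Its weight is
\[
\Psi=\#\{\text{released concepts}\}+\sum_{W\text{ intact}}\big(1+\beta\rho|W|\big).
\]
Initially all parts are intact, no concept is released, and $\rho=\lfloor L\rfloor+1$.
The initial weight $\Psi_0$ is at most $M+\beta(L+1)m$.

Given an element $x$ and a label $y$, form the \emph{$y$-successor} of the state as follows.
Decrease $\rho$ by one, and discard the released concepts with $C(x)\ne y$.
Then remove each intact part whose majority gives $x$ the label $1-y$, and release those of its concepts that have $C(x)=y$.

The weights of the two successors sum to at most $\Psi$.
Indeed, a released concept survives in exactly one of them.
An intact part $W$ contributes $1+\beta(\rho-1)|W|$ to one and at most $\beta|W|$ to the other.

The learner predicts the label whose successor is heavier, breaking ties toward $0$.
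It changes its state only after a mistake, when it moves to the successor for the true label.
Each mistake thus at least halves the weight.
The target is always either released or in an intact part, so $\Psi\ge1$ whenever $\rho\ge0$.
If the learner makes an $i$-th mistake with $i\le\lfloor L\rfloor+1$, it follows that $i\le\log\Psi_0<L$.
So it never reaches $\lfloor L\rfloor+1$ mistakes, and makes at most $\log\Psi_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ls}]
Apply Lemma~\ref{lem:good} for $t=0,1,2,\dots$, and stop at the first $t$ for which it returns a partition.
This happens for some $t\le L$, since no mistake tree has depth more than $L$.
The previous step supplies a mistake tree of depth $t$ (a single leaf if $t=0$).
Since $\beta m\ge1$ and $L\ge1$, the learner of Lemma~\ref{lem:learner} has mistake bound at most
\[
\log\big(\beta m\ln m+1+\beta(L+1)m\big)\le\log(4L\beta m)=\Big(1-\frac1{t+1}\Big)L+\log L+2 .
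\]
By Fact~\ref{fact:lit} this is at least $\LS(\cC)=L-\Delta$, so $t+1\ge L/(\Delta+\log L+2)$.
As $m\ge2$, a tree of depth one is always available.
We can therefore output a tree of depth $\max\{t,1\}\ge(t+1)/2$, which gives the claimed ratio.
\end{proof}

\section{Conclusion and Open Questions}

Under Randomized ETH, the deficiency determines the polynomial-time approximability of both dimensions up to a $\poly(\log\log m)$ factor.
Beyond polynomial time our bounds do not match.
For $t\le L/600$, the exponent of the running time of $\Gap(\Delta,t)$ lies between roughly $\sqrt\kappa$ and $\kappa$.
Our reduction loses the number of blocks twice: an answer is divided among $k$ hashes, and one new view can cover about $k$ new types.
Can either loss be avoided?

A second question is whether the term $\log L$ in Theorem~\ref{thm:ls} is needed.
When $\VC(\cC)=L$, we find a shattered set of size $\Omega(L)$.
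When $\LS(\cC)=L$, we only guarantee a mistake tree of depth $\Omega(L/\log L)$, and our lower bound does not apply at such small deficiencies.

\appendix

\section{Proofs of the Corollaries}

Let $c$ be the constant of Theorem~\ref{thm:hard}, put $c'=3c+1$ and $\lambda=\lceil\log L\rceil$, and assume that $L$ is large.
When $\kappa\ge\log^{3c}L$, the exponent $\sqrt\kappa/\log^cL$ tends to infinity, so Theorem~\ref{thm:hard} excludes polynomial time.

\begin{proof}[Proof of Corollary~\ref{cor:sqrt}]
\emph{Algorithm for the dimensions.}
If the deficiency is at least $\sqrt L$, then any nonnegative lower bound has error at most $L-\sqrt L$.
Otherwise Theorem~\ref{thm:vc} with $K=1$, or Theorem~\ref{thm:ls}, gives a lower bound of $\Omega(\sqrt L)$.
Its error is at most $L-\Omega(\sqrt L)$.

\emph{Algorithm for Max Partial VC Dimension.}
Let $B$ be the budget and $\mathrm{OPT}$ the optimum, and put $r=\lceil\sqrt L\rceil$.
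We return the better of two solutions.
The first, as in~\cite{BFS16}, repeatedly adds an element that separates two concepts with equal traces.
It has at least $\min\{m,B+1\}$ traces, so its ratio is at most $m/2^r$ if $B\ge2^r$ or $\mathrm{OPT}\le m/2^r$.

For the second, apply Lemma~\ref{lem:centers} to $\cC$ with $j=2r+1$.
Suppose that $B<2^r$ and $\mathrm{OPT}>m/2^r$.
In outcome~(b), at most $B2^{-j}m$ concepts differ from their centers on any given set of $B$ elements.
This would give $\mathrm{OPT}\le(L+1)m^{0.1}+m/2^{r+1}\le m/2^r$, a contradiction.
So we obtain a shattered set of size $\Omega(\sqrt L)$.
Since $B\ge\log\mathrm{OPT}\ge L-r$, trimming or padding it to size $B$ leaves $2^{\Omega(\sqrt L)}$ traces.

\emph{Hardness.}
Take $\Delta=t=\lceil\sqrt L\,\lambda^{2c}\rceil$, so that $\kappa\ge\log^{4c}L$.
A lower bound with additive error at most $L-3\Delta$ is at least $2\Delta$ in the YES case and at most $\Delta$ in the NO case.
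Since $3\Delta\le\sqrt L\log^{c'}L$, this proves the claim for both dimensions.

With budget $B=L-\Delta$, the YES case has $\mathrm{OPT}=m/2^\Delta$.
In the NO case, Lemma~\ref{lem:pajor} gives $\mathrm{OPT}\le\sum_{i\le t}\binom Bi\le(L+1)^t$.
Since $\Delta+t\log(L+1)<\sqrt L\log^{c'}L$, an algorithm with ratio $m/2^{\sqrt L\log^{c'}L}$ would distinguish the two cases.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
For the first statement, take $t=\lceil L\lambda^{3c}/\Delta\rceil\le L$.
On YES instances of $\Gap(\Delta,t)$, both dimensions have deficiency at most $\Delta$, so the algorithm outputs at least $(L/2)\log^{c'}L/\Delta>t$.
On NO instances it outputs at most $t$.

For the second, take $\Delta=\lceil L\lambda^{3c}/t\rceil\le L/2$.
On YES instances the algorithm outputs at least $L-\Delta$.
On NO instances it outputs at most $L-(L/t)\log^{c'}L<L-\Delta$.

In both cases $\kappa\ge\log^{3c}L$, so the algorithm contradicts Theorem~\ref{thm:hard}.
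\end{proof}

\end{document}
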